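\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Divided by the Grid: Deliberative Coalition Formation\\
on Lattices and in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the deliberation model of Elkind, Grossi, Shapiro and Talmon, compromises
between two coalitions always lead to a most-approved proposal if distances are
Euclidean and every point of $\Q^d$ can be proposed. We determine how much of this
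guarantee remains when the proposals form a fixed full-rank lattice, such as
$\Z^d$. On every lattice of dimension at least three, two-way compromises can stall
with arbitrarily many agents and no coalition larger than two, although a majority
approves a common proposal. Three-way compromises always assemble a positive
fraction of the maximum approval, depending only on the lattice. On every lattice
of dimension at least two, the worst-case fraction lost by $\ell$-way compromises
is $2^{-(1+o(1))\ell}$, and the number of parties needed to guarantee success for
$n$ agents is $(1+o(1))\log_2 n$. In the Euclidean plane, two-way compromises
assemble more than one third of the maximum approval for every set of proposals.
In the worst case over planar sets, no fixed number of parties improves this
constant.
\end{abstract}

\section{Introduction}

A community that wants to replace its status quo first has to find an alternative
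that enough of its members accept. \citet{EGST} model this search as a process of
coalition formation. Agents and proposals are points of a metric space, and an
agent approves the proposals that are closer to her than the status quo. Every
coalition stands behind a proposal that all its members approve. In a
\emph{compromise}, members of two coalitions gather around a proposal, provided
that the new coalition is larger than both old ones. Deliberation \emph{succeeds}
if it ends with a coalition that contains all approvers of a most-approved
proposal.

The central theorem of \citet{EGST} says that compromises always succeed in
Euclidean space $\R^d$. They observe that the proof still works if proposals must
be rational, and they show that the conclusion fails for a particular set of seven
proposals in $\R^3$. They ask how rich a space has to be for deliberation to
succeed.

In many applications the proposals lie between these extremes. Budgets are stated
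in whole currency units, rates in basis points, and deadlines in days. Every
combination of values can be proposed, but only with a fixed precision. The
proposals then form a lattice. A lattice has no large holes, it contains a
proposal arbitrarily close to every direction, and it offers a way to move away
from the status quo in the direction opposite to any proposal. One may therefore
hope that replacing $\Q^d$ by $\Z^d$ costs little more than a rounding error. We
show that it can cost almost everything, and we determine how many coalitions must
negotiate together to repair the damage.

\paragraph{Paper contribution}
All distances in this paper are Euclidean. An \emph{$\ell$-compromise} is a
compromise among at most $\ell$ coalitions. The \emph{guarantee} $\Gamma_X(\ell)$
of a proposal set $X$ is the worst-case ratio between the size of the largest
coalition, once no $\ell$-compromise is left, and the number of approvers of a
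most-approved proposal. In these terms, the theorem of \citet{EGST} reads
$\Gamma_{\R^d}(2)=\Gamma_{\Q^d}(2)=1$. Let $\Lambda$ be any full-rank lattice in
$\R^d$, with the status quo at the origin. We prove the following.

\begin{enumerate}
\item \emph{If $d\ge3$, two-way compromises guarantee nothing:}
$\Gamma_\Lambda(2)=0$. For every $k\ge2$ there are $2k+1$ agents whose deliberation
can stall in $k$ pairs and a singleton, while $k+1$ of them approve a common
proposal (Theorem~\ref{thm:stall}).

\item \emph{A third party restores a positive guarantee, and the loss then decays
at rate one half per party.} For $d\ge2$ we have $\Gamma_\Lambda(3)>0$ and
$1-\Gamma_\Lambda(\ell)=2^{-(1+o(1))\ell}$. The number of parties needed to
guarantee success for $n$ agents is $(1+o(1))\log_2n$ (Theorem~\ref{thm:rate}).
The error terms depend on the lattice. The leading terms depend neither on the
lattice nor on its dimension.

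\item \emph{The first result needs three dimensions.} For every $X\subseteq\R^2$,
lattice or not, $\Gamma_X(2)\ge1/3$. For every fixed $\ell\ge2$, the infimum of
$\Gamma_X(\ell)$ over planar sets $X$ is exactly $1/3$
(Theorem~\ref{thm:plane}).
\end{enumerate}

In our lattice examples the agents are themselves lattice points, whereas the
positive results allow agents anywhere in $\R^d$. Table~\ref{tab} collects the
bounds.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
Proposal set & $\Gamma(2)$ & $\Gamma(\ell)$, $\ell\ge3$ & Parties for success &
Reference\\ \hline
$\R^d$, $\Q^d$ & $1$ & $1$ & $2$ & \citet{EGST}\\
Lattice, $d=2$ & in $[\frac13,\frac34]$ & $1-2^{-(1+o(1))\ell}>0$ &
$(1+o(1))\log_2n$ & Th.~\ref{thm:rate}, \ref{thm:plane}\\
Lattice, $d\ge3$ & $0$ & $1-2^{-(1+o(1))\ell}>0$ & $(1+o(1))\log_2n$ &
Th.~\ref{thm:stall}, \ref{thm:rate}\\
Subsets of $\R^2$ & $\frac13$ & $\frac13$ & $\Theta(\sqrt n)$ &
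Th.~\ref{thm:plane}, Co.~\ref{cor:sqrt}\\
Subsets of $\R^3$ & $0$ & $0$ & $\Theta(\sqrt n)$ &
Re.~\ref{rem:r3}, Co.~\ref{cor:sqrt}
\end{tabular}
\caption{Guarantees, and the number of parties needed for success with $n$ agents.
The lattice rows hold for each fixed lattice. The last two rows give the worst
case over all subsets.}
\label{tab}
\end{table}

\paragraph{Structure of the paper}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes
the model. Sections~\ref{sec:two} and~\ref{sec:multi} treat two-way and multi-party
compromises on lattices. Section~\ref{sec:plane} turns to arbitrary planar sets,
and Section~\ref{sec:concl} lists open questions.

\section{Related Work}\label{sec:related}

\paragraph{Deliberative coalition formation.}
The model, the termination of compromise dynamics and their success in $\R^d$ are
due to \citet{EGST}. Their counterexample in $\R^3$ consists of four pairs and a
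singleton, and Theorem~\ref{thm:stall} borrows this pattern. In their example the
proposal set is chosen together with the agents, so a proposal that would enable a
compromise can simply be left out. In ours the proposal set is given, and the
structure has to withstand every lattice point.

The discrete space that has received most attention is the Hamming cube
$\{0,1\}^d$. \citet{EGST} show that for $d\ge3$ the number of parties needed there
lies between $d$ and $2^{d-1}+(d+1)/2$. \citet{EGG} raise the lower bound to
$2^{\Omega(d)}$, and they also study the length and the computational complexity
of deliberation. For a fixed cube, as for any fixed finite proposal set, a bounded
number of parties suffices. Our lower bounds grow with the population in a single
fixed space, which can be as simple as $\Z^2$. We know of no earlier bounds for
lattices, and of no earlier guarantee for arbitrary planar sets. \citet{BST}
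develop the model in another direction, by generating compromise proposals
automatically.

\paragraph{Small-group deliberation.}
\citet{GL}, \citet{FGMS} and \citet{GGM} ask how well a large population can decide
through meetings of a few individuals. \citet{GL} find that groups of three can
achieve what pairs cannot. Our gap between two and three parties is reminiscent of
theirs, but our parties are whole coalitions, and our objective is approval rather
than total distance.

\paragraph{Inefficiency of stable outcomes.}
The quantity $1/\Gamma_X(\ell)$ is modelled on the strong price of anarchy with
deviations of bounded size \citep{AFM}. Here $\ell$ limits the number of coalitions
from which the deviators come, and the number of deviators is unrestricted.

\section{Formal Model}\label{sec:model}

We are given a set of \emph{proposals} $X\subseteq\R^d$ and a \emph{status quo}
$r\in X$. There are $n\ge1$ \emph{agents}, each located at a point of $\R^d$;
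several agents may share a location. Agent $v$ \emph{approves} $p$ if
$\|v-p\|<\|v-r\|$. Agents who approve nothing never take part in a compromise, so,
like \citet{EGG}, we assume that there are none. For a set of agents $C$ we write
$C^p$ for the set of its members who approve $p$. The largest number of approvers
of any proposal is denoted by $m^*$.

A \emph{coalition} is a non-empty set of agents together with a proposal that they
all approve, which it is said to \emph{support}. A \emph{coalition structure} $\D$
is a partition of the agents into coalitions. We write $c(\D)$ for the size of its
largest coalition. Clearly $c(\D)\le m^*$, and $\D$ is \emph{successful} if
equality holds.

\begin{definition}[$\ell$-Compromise]
Let $S$ be a non-empty set of at most $\ell$ coalitions of $\D$, and let $q\in X$.
If $\bigcup_{C\in S}C^q$ is larger than every coalition in $S$, then its members
may form a new coalition that supports $q$, while all other agents stay where they
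are. This transition is an \emph{$\ell$-compromise}. A structure that admits no
$\ell$-compromise is \emph{$\ell$-terminal}.
\end{definition}

Thus $\D$ is $\ell$-terminal if and only if
\begin{equation}\label{eq:term}
\sum_{C\in S}|C^q|\le\max_{C\in S}|C|
\qquad\text{for all $q\in X$ and all $S\subseteq\D$ with $1\le|S|\le\ell$.}
\end{equation}
Deleting from $S$ a coalition with $C^q=\emptyset$ preserves the left side and does
not increase the right side. To verify~\eqref{eq:term} we may therefore assume that
$|S|\ge2$ and that every coalition in $S$ contains an approver of $q$.

\begin{remark}
Every sequence of $\ell$-compromises is finite \citep{EGST}. Conversely, every
structure can be reached from a structure of singletons by $2$-compromises: build
each coalition around its proposal, one agent at a time. So the $\ell$-terminal
structures are exactly the possible outcomes of deliberation, even if all agents
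start out alone.
\end{remark}

\begin{definition}[Guarantee and Number of Parties]
For $\ell\ge2$, let $\Gamma_X(\ell)$ be the infimum of $c(\D)/m^*$ over all
populations and all their $\ell$-terminal structures $\D$. Let $\ell^*_X(n)$ be the
least $\ell\ge2$ such that every $\ell$-terminal structure with at most $n$ agents
is successful.
\end{definition}

A \emph{lattice} $\Lambda\subseteq\R^d$ is the set of integer combinations of a
basis of $\R^d$. When $X=\Lambda$ we take $r=0$. Then $v$ approves $p\ne0$ if and
only if the \emph{margin}
\[
g(v,p)=\frac{\ip vp}{\|p\|}-\frac{\|p\|}2
\]
is positive. We will use two simple facts. Moving an agent by a distance $\mu$
changes each of her margins by at most $\mu$. Also, she approves only points with
$\|p\|<2\|v\|$, and hence only finitely many lattice points.

\section{Two-Way Compromises on Lattices}\label{sec:two}

We will construct many pairs of agents $a_i,b_i$ such that each pair can agree on a
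proposal, but only on proposals that nobody else accepts. The idea is to cut the
lattice into parallel layers, numbered by the integers, with the status quo in
layer $0$. Agent $a_i$ sits far above the origin, shifted sideways in a direction
$u_i$. She approves nothing in layer $0$, and in layer $t\ge1$ she approves points
up to a distance of at most about $R\sqrt t$. Agent $b_i$ accepts a point of layer
$t$ only if it lies at least about $Rt$ far in direction $u_i$. These demands are
compatible only for $0<t\le1$. In $\R^d$ the pair would have much room at
fractional values of $t$. On the lattice it is confined to a small cap of layer
$1$.

Fix a lattice $\Lambda\subseteq\R^d$ with $d\ge3$ and an integer $k\ge2$. Choose
$\mu>0$ such that every point of $\R^d$ is within distance $\mu$ of $\Lambda$, and
put
\[
\gamma=\frac{1-\cos(2\pi/k)}2\in(0,1],\qquad s=\frac{5\mu}{\gamma},\qquad E=s+\mu .
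\]
The first lemma provides the layers. Making layer $0$ sparse is what will allow us
to round the agents to lattice points.

\begin{lemma}\label{lem:layers}
There are a vector $\nu\in\R^d$ and unit vectors $u_1,\dots,u_k$ orthogonal to
$\nu$ such that, writing $t(p)=\ip\nu p$ and $\Lambda_0=\{p\in\Lambda:t(p)=0\}$:
\begin{enumerate}
\item[(i)] $t(\Lambda)=\Z$;
\item[(ii)] every non-zero $p\in\Lambda_0$ has $\|p\|\ge2E$;
\item[(iii)] $\ip{u_i}{u_j}\le1-\gamma$ for $i\ne j$;
\item[(iv)] for each $i$ there is an $x_i\in\Lambda_0$ with $0<\ip{u_i}{x_i}<\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_1(p),\dots,\xi_d(p)$ be the coordinates of $p$ in a basis of $\Lambda$.
For an integer $N$, define $\nu$ by $t(p)=\sum_{h=1}^dN^{h-1}\xi_h(p)$. Then (i)
holds. For each of the finitely many non-zero lattice points of length less than
$2E$, the value $t(p)$ is a non-zero polynomial in $N$. Hence (ii) holds if $N$ is
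large.

The lattice $\Lambda_0$ has rank $d-1\ge2$, so it contains linearly independent
vectors $y_1,y_2$. Only countably many unit vectors in their span are orthogonal to
a non-zero integer combination of $y_1$ and $y_2$. For every other unit vector $u$
in the span, the numbers $\ip u{y_1}$ and $\ip u{y_2}$ are linearly independent
over $\Q$, so $\{\ip ux:x\in\Lambda_0\}$ is dense in $\R$. The vertices of a
regular $k$-gon on the unit circle of the span have pairwise inner products at most
$1-2\gamma$. A small perturbation of them therefore satisfies (iii) and (iv).
\end{proof}

\begin{lemma}\label{lem:pairs}
There are agents $z,a_1,\dots,a_k,b_1,\dots,b_k\in\Lambda$, all as far from the
origin as we wish, with the following properties.
\begin{enumerate}
\item[(a)] Some $p^*\in\Lambda$ is approved by $z,a_1,\dots,a_k$ and by none of
$b_1,\dots,b_k$.
\item[(b)] For each $i$, some $p_i\in\Lambda$ is approved by both $a_i$ and $b_i$.
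\item[(c)] A point of $\Lambda$ that is approved by both $a_i$ and $b_i$ is
approved by no other agent.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the data of Lemma~\ref{lem:layers} and a point $p^*\in\Lambda$ with
$t(p^*)=1$. Let $R$ be a large number. The symbols $O(1)$ and $o(1)$ refer to
$R\to\infty$ and depend only on the data fixed so far. Put $R'=R+s-3\mu$, and note
that $R'>R$.

\smallskip\noindent\emph{The agents.}
Let $z^\circ=\frac12R^2\nu$. Choose lattice points $z$ and $a_i$ within distance
$\mu$ of $z^\circ$ and of $z^\circ+su_i$, respectively. Set
\[
\varphi(p)=g(z^\circ,p)=\frac12\left(\frac{t(p)R^2}{\|p\|}-\|p\|\right).
\]
For every $p\ne0$ we then have
\begin{equation}\label{eq:margins}
|g(z,p)-\varphi(p)|\le\mu,\qquad
\left|g(a_i,p)-\varphi(p)-s\frac{\ip{u_i}p}{\|p\|}\right|\le\mu .
\end{equation}
Moreover, if $t(p)=1$ and $\|p\|=R+y$ with $y\ge0$, then
\begin{equation}\label{eq:phi}
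\varphi(p)=-y+\frac{y^2}{2(R+y)}\in\left[-y,-\frac y2\right].
\end{equation}

Let $F$ be the finite set of lattice points approved by at least one of
$a_1,\dots,a_k$. Let $w_i=u_i-R'\nu$, so that $\ip{w_i}p=\ip{u_i}p-R't(p)$. Choose
a lattice point $b_i$ within distance $\mu$ of $Tw_i$. Her margin for $p$ differs
from $T\ip{w_i}p/\|p\|-\|p\|/2$ by at most $\mu$. Since $F$ is finite, we can take
$T\ge R$ so large that for all $i$ and all $p\in F$,
\begin{equation}\label{eq:b}
\text{$b_i$ approves $p$ if $\ip{w_i}p>0$, and does not approve $p$ if
$\ip{w_i}p<0$.}
\end{equation}
The distances of all agents from the origin tend to infinity with $R$.

\smallskip\noindent\emph{Property (a).}
We have $\varphi(p^*)\to\infty$, so by~\eqref{eq:margins} the agents $z$ and $a_i$
approve $p^*$. In particular $p^*\in F$. Since $\ip{w_i}{p^*}\to-\infty$, no $b_i$
approves $p^*$.

\smallskip\noindent\emph{Property (b).}
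The lattice $\Lambda_0$ has full rank in the hyperplane orthogonal to $\nu$, so it
contains a point $x=Ru_i+O(1)$. By (iv) there is an integer $h=O(1)$ such that
$p_i=p^*+x+hx_i$ satisfies
\[
R'<\ip{u_i}{p_i}<R'+\mu .
\]
We have $t(p_i)=1$ and $p_i=Ru_i+O(1)$. Hence
$\|p_i\|=\ip{u_i}{p_i}+o(1)$, which gives $R<\|p_i\|\le R+s-2\mu+o(1)$ and
$\ip{u_i}{p_i}/\|p_i\|=1-o(1)$. By~\eqref{eq:margins} and~\eqref{eq:phi},
\[
g(a_i,p_i)\ge-(s-2\mu)+s-\mu-o(1)=\mu-o(1)>0 .
\]
So $a_i$ approves $p_i$, and $p_i\in F$. As $\ip{w_i}{p_i}>0$, agent $b_i$ approves
it too.

\smallskip\noindent\emph{Property (c).}
Let $p\in\Lambda$ be approved by $a_i$ and $b_i$. Then $p\ne0$ and $p\in F$,
and~\eqref{eq:margins} and~\eqref{eq:b} give
\begin{equation}\label{eq:both}
\varphi(p)>-E,\qquad \|p\|\ge\ip{u_i}p\ge R't(p).
\end{equation}
If $t(p)=0$, then $\varphi(p)=-\|p\|/2\le-E$ by (ii). If $t(p)\le-1$, then
$\varphi(p)\le-\frac12(R^2/\|p\|+\|p\|)\le-R$. If $t(p)\ge2$, then
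$\|p\|\ge Rt(p)$, so $\varphi(p)\le\frac12(R-Rt(p))\le-R/2$. For $R\ge2E$ all three
cases contradict~\eqref{eq:both}. Thus $t(p)=1$.

Write $\|p\|=R+y$. By~\eqref{eq:both} we have $y\ge s-3\mu>0$, and
then~\eqref{eq:phi} and~\eqref{eq:both} give $y<2E$. Consequently
\[
\varphi(p)\le-s+3\mu+o(1),\qquad\frac{\ip{u_i}p}{\|p\|}\ge\frac R{R+2E}.
\]
The second inequality says that $p/\|p\|=u_i+o(1)$. By (iii),
$\ip{u_j}p/\|p\|\le1-\gamma+o(1)$ for all $j\ne i$. These estimates are uniform in
$p$. For large $R$ and $j\neq i$ we obtain
\begin{align*}
g(z,p)&\le-s+4\mu+o(1)\le-\mu+o(1)<0,\\
g(a_j,p)&\le-s+3\mu+s(1-\gamma)+\mu+o(1)=-\mu+o(1)<0,\\
\ip{w_j}p&\le(1-\gamma/2)(R+2E)-R<0 .
\end{align*}
Since $p\in F$, the last line and~\eqref{eq:b} show that $b_j$ does not approve
$p$. The first two lines show the same for $z$ and $a_j$.
\end{proof}

\begin{theorem}\label{thm:stall}
Let the proposals form a lattice $\Lambda\subseteq\R^d$ with $d\ge3$. For every
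$k\ge2$ there are $2k+1$ agents in $\Lambda$ and a $2$-terminal structure $\D$ with
$c(\D)=2$ and $m^*\ge k+1$. In particular, $\Gamma_\Lambda(2)=0$.
\end{theorem}

\begin{proof}
Take the agents of Lemma~\ref{lem:pairs}. Let $\{z\}$ support $p^*$, and let
$\{a_i,b_i\}$ support $p_i$. Among any two coalitions there is a pair, so a
$2$-compromise needs three approvers of one proposal. Three agents drawn from two
of our coalitions comprise a whole pair and one further agent, which (c) rules out.
By (a), $m^*\ge k+1$.
\end{proof}

\begin{remark}\label{rem:fine}
The theorem applies to $\varepsilon\Z^d$ for every $\varepsilon>0$, but the agents
depend on $\varepsilon$. This cannot be avoided. The points approved by all members
of a given group form an open set. So for a fixed population and small enough
$\varepsilon$, every group that has a common proposal in $\R^d$ has one in
$\varepsilon\Z^d$, and the success theorem of \citet{EGST} carries over.
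Theorem~\ref{thm:stall} says that no precision fixed in advance is good for all
populations, even approximately.
\end{remark}

\section{Multi-Party Compromises on Lattices}\label{sec:multi}

In the structure of Theorem~\ref{thm:stall}, any three coalitions could compromise
on $p^*$. This suggests that a few more parties might guarantee success. We first
show that no fixed number of parties does, even on $\Z^2$.

\begin{proposition}\label{prop:lower}
Let the proposals form a lattice $\Lambda\subseteq\R^d$ with $d\ge2$, and let
$\ell\ge2$. There are $2^{\ell+1}-2$ agents in $\Lambda$ and an $\ell$-terminal
structure $\D$ with $c(\D)=2^\ell-1$ and $m^*\ge2^\ell$.
\end{proposition}

\begin{proof}
Let $\Pi$ be a plane spanned by two lattice vectors, and call one of them $p^*$. If
$q\in\R^d$ has a non-zero orthogonal projection to $\Pi$, let $\arg q$ be the
oriented angle from $p^*$ to this projection, taken modulo $2\pi$. The arguments of
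the non-zero points of $\Lambda\cap\Pi$ are dense; we call them \emph{lattice
angles}. An agent $v$ can approve $q$ only if $\ip vq>0$. Conversely, if
$\ip vq>0$, then all large multiples of $v$ approve $q$.

\smallskip\noindent\emph{The locations.}
Put $a_0=p_0=p^*$. For $i=1,\dots,\ell$ in turn, we choose
$a_i,b_i,p_i\in\Lambda\cap\Pi$ as follows. Let $F_i$ be the finite set of proposals
approved by at least one of the earlier locations $a_j,b_j$. Choose a non-empty
open interval $J_i=(\beta_i,\alpha_i)$ such that
\begin{itemize}
\item $J_i\subseteq(\pi/4,\pi/2)$ if $i<\ell$, and $J_\ell\subseteq(0,\pi/4)$;
\item no point of $F_i$ has its argument in $J_i$;
\item $\alpha_i-\pi/2$ and $\beta_i+\pi/2$ are lattice angles.
\end{itemize}
Choose $p_i$ with $\arg p_i\in J_i$, and choose $a_i$ and $b_i$ with arguments
$\alpha_i-\pi/2$ and $\beta_i+\pi/2$. Then
\[
\ip{a_i}q>0\iff\arg q\in(\alpha_i-\pi,\alpha_i),\qquad
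\ip{b_i}q>0\iff\arg q\in(\beta_i,\beta_i+\pi).
\]
After replacing $a_i$ and $b_i$ by large integer multiples, both approve $p_i$, and
$a_i$ also approves $p^*$. A proposal approved by both $a_i$ and $b_i$ has its
argument in $J_i$. Therefore such a proposal
\begin{enumerate}
\item[(P1)] is approved by no location $a_j$ or $b_j$ with $j<i$, and
\item[(P2)] is not approved by $a_\ell$, provided that $i<\ell$.
\end{enumerate}

\noindent\emph{The coalitions.}
Coalition $C_0$ is a single agent at $a_0$. For $1\le i<\ell$, coalition $C_i$ has
$2^{i-1}$ agents at $a_i$ and $2^{i-1}$ at $b_i$. Coalition $C_\ell$ has
$2^{\ell-1}$ agents at $a_\ell$ and $2^{\ell-1}-1$ at $b_\ell$. Each $C_i$ supports
$p_i$. Thus $|C_i|=2^i$ for $i<\ell$ and $|C_\ell|=2^\ell-1$, which makes
$2^{\ell+1}-2$ agents. Exactly $2^\ell$ of them are placed at $a_0,\dots,a_\ell$,
and these all approve $p^*$.

\smallskip\noindent\emph{The structure is $\ell$-terminal.}
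Fix $q\in\Lambda$. We claim that
\begin{equation}\label{eq:prefix}
|C_0^q|+\dots+|C_i^q|\le2^i\qquad\text{for }0\le i<\ell .
\end{equation}
This is clear for $i=0$. Let $i\ge1$. If both $a_i$ and $b_i$ approve $q$, the sum
equals $2^i$ by (P1). Otherwise $|C_i^q|\le2^{i-1}$, and the claim follows by
induction.

Inequality~\eqref{eq:prefix} gives~\eqref{eq:term} whenever $C_\ell\notin S$.
Suppose now that $S$ contains $C_\ell$ and another coalition, and that each member
of $S$ contains an approver of $q$. By (P1), exactly one of $a_\ell$ and $b_\ell$
approves $q$. If it is $b_\ell$, then by~\eqref{eq:prefix} the number of approvers
is at most $2^{\ell-1}+(2^{\ell-1}-1)=|C_\ell|$. If it is $a_\ell$, then by (P2)
each $|C_i^q|$ is at most the number of agents of $C_i$ placed at $a_i$. These
$\ell+1$ numbers are positive and add up to $2^\ell$. As $S$ omits at least one
coalition, it contains at most $2^\ell-1=|C_\ell|$ approvers.
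\end{proof}

The coalitions in this example double in size. We next show that roughly such
growth is forced. The reason is that, on a lattice, nearly half of any group of
distant agents can agree on something.

\begin{lemma}\label{lem:half}
For every lattice $\Lambda\subseteq\R^d$ with $d\ge2$ and every $\theta<1/2$ there
are a finite non-empty set $Q\subseteq\Lambda$ and a radius $R_\theta$ such that
every agent $v$ with $\|v\|>R_\theta$ approves at least $\theta|Q|$ points of $Q$.
\end{lemma}

\begin{proof}
Choose $M\ge d$ with $M-d+1\ge2\theta M$. For $j=1,\dots,M$, let $q_j$ have
coordinates $(1,j,\dots,j^{d-1})$ in a basis of $\Lambda$, and let
$Q=\{\pm q_1,\dots,\pm q_M\}$. An agent $v$ approves one of $q_j$ and $-q_j$
unless she lies in the slab $|\ip v{q_j}|\le\|q_j\|^2/2$. Any $d$ of the vectors
$q_j$ are linearly independent, so any $d$ of these slabs have a bounded
intersection. Outside a large ball, $v$ therefore lies in at most $d-1$ slabs and
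approves at least $M-d+1$ points of $Q$.
\end{proof}

\begin{lemma}\label{lem:decay}
For every lattice $\Lambda\subseteq\R^d$ with $d\ge2$ and every
$\theta\in(1/3,1/2)$ there is an integer $K$ with the following property. Let
$\ell\ge3$ and $\kappa=\theta-1/\ell$. Then every $\ell$-terminal structure $\D$
satisfies
\[
n\le\Bigl(K+\frac1\kappa\Bigr)c(\D),
\qquad\text{and, if $\ell>K$,}\qquad
m^*-c(\D)\le\frac{(1-\kappa)^{\ell-K}}{\kappa}\,c(\D).
\]
\end{lemma}

\begin{proof}
Take $Q$ and $R_\theta$ from Lemma~\ref{lem:half}, and let $K$ be the number of
lattice points of length at most $2R_\theta$. Call a coalition \emph{near} if it
has a member $v$ with $\|v\|\le R_\theta$, and \emph{far} otherwise. A near
coalition supports a point of length at most $2R_\theta$. Two coalitions with the
same proposal could merge, so there are at most $K$ near coalitions.

Let $c_1\ge c_2\ge\cdots$ be the sizes of the far coalitions, followed by zeros,
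and let $T_i=\sum_{j\ge i}c_j$. Consider the far coalitions with indices
$i,\dots,i+\ell-1$. By averaging over $Q$, some proposal is approved by at least a
$\theta$ fraction of their members. So~\eqref{eq:term} gives
\begin{equation}\label{eq:window}
\theta\,(T_i-T_{i+\ell})=\theta\,(c_i+\dots+c_{i+\ell-1})\le c_i
\qquad\text{for all }i\ge1 .
\end{equation}
In particular $\theta\ell\,c_{j+\ell}\le c_j$ for all $j$. Summing over $j\ge i$
yields $\theta T_{i+\ell}\le T_i/\ell$. Substituting this into~\eqref{eq:window},
we get $c_i\ge\kappa T_i$. Hence
\[
T_1\le c(\D)/\kappa,\qquad T_{i+1}\le(1-\kappa)T_i .
\]
Since $n\le Kc(\D)+T_1$, the first bound follows.

For the second bound, let $S$ consist of all near coalitions and the far coalitions
with indices at most $\ell-K$. By~\eqref{eq:term}, these contain at most $c(\D)$
approvers of any proposal. The remaining coalitions have
$T_{\ell-K+1}\le(1-\kappa)^{\ell-K}c(\D)/\kappa$ members in total.
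\end{proof}

The example and the lemma match to first order in the exponent.

\begin{theorem}\label{thm:rate}
Fix a lattice $\Lambda\subseteq\R^d$ with $d\ge2$. Then:
\begin{enumerate}
\item[(a)] $\Gamma_\Lambda(\ell)>0$ for every $\ell\ge3$;
\item[(b)] $1-\Gamma_\Lambda(\ell)\ge2^{-\ell}$ for every $\ell\ge2$, and
$1-\Gamma_\Lambda(\ell)\le2^{-(1-o(1))\ell}$ as $\ell\to\infty$;
\item[(c)] $\ell^*_\Lambda(n)\ge\lfloor\log_2(n+2)\rfloor$ for every $n\ge6$, and
$\ell^*_\Lambda(n)\le(1+o(1))\log_2n$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from the first bound of Lemma~\ref{lem:decay}, since $m^*\le n$.
Proposition~\ref{prop:lower} gives the lower bound in (b). Applied with
$\ell=\lfloor\log_2(n+2)\rfloor-1$, it also gives the lower bound in (c).

Since $1-c(\D)/m^*\le(m^*-c(\D))/c(\D)$, the second bound of Lemma~\ref{lem:decay}
implies
\[
\limsup_{\ell\to\infty}\,\bigl(1-\Gamma_\Lambda(\ell)\bigr)^{1/\ell}\le1-\theta .
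\]
Letting $\theta$ tend to $1/2$ completes (b). Finally, fix $\delta>0$ and let
$\ell=\lceil(1+\delta)\log_2n\rceil$. By (b), $1-\Gamma_\Lambda(\ell)<1/n$ for
large $n$. An unsuccessful structure with at most $n$ agents has
$1-c(\D)/m^*\ge1/n$, so it is not $\ell$-terminal. This completes (c).
\end{proof}

\begin{remark}
Our bound in (a) depends on the lattice only through the near coalitions. Take
$\theta=5/12$, and suppose that all agents are farther than $R_\theta$ from the
status quo. Then the proof of Lemma~\ref{lem:decay} gives $c(\D)\ge n/12$ for every
$3$-terminal structure, in any dimension $d\ge2$. The agents of
Theorem~\ref{thm:stall} can be chosen to satisfy the same assumption. For such
populations, a third party raises the worst-case size of the largest coalition from
at most two to at least $n/12$.
\end{remark}

\section{Beyond Lattices: Compromises in the Plane}\label{sec:plane}

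The proof of Theorem~\ref{thm:stall} uses two dimensions for the directions $u_i$
and a third for the layers. We now show that nothing similar can happen in the
plane, however the proposals are placed.

\begin{proposition}\label{prop:third}
For every $X\subseteq\R^2$, every $2$-terminal structure $\D$ satisfies
$m^*<3\,c(\D)$.
\end{proposition}

\begin{proof}
Number the coalitions $C_1,C_2,\dots$ so that their sizes satisfy
$c_1\ge c_2\ge\cdots$, and let $C_i$ support $p_i$. The points that approve $p_i$
form an open half-plane $H_i=\{f_i>0\}$, where $f_i$ is an affine function with
linear part $f_i'$. Let $H$ be the open half-plane of points that approve a fixed
most-approved proposal $p^*$, and let $L$ be its boundary line. Put
$\alpha_i=|C_i\cap H|$ and $\beta_i=|C_i\setminus H|$. For $i<j$,
applying~\eqref{eq:term} to $\{C_i,C_j\}$ and the proposals $p_i$, $p_j$ and $p^*$
gives
\begin{equation}\label{eq:three}
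C_j\cap H_i=\emptyset,\qquad|C_i\cap H_j|\le c_i-c_j,\qquad\alpha_j\le\beta_i .
\end{equation}
We bound the two sums in
\[
m^*=\sum_i\max\{\alpha_i-\beta_i,0\}+\sum_i\min\{\alpha_i,\beta_i\}.
\]
Let $j_1<\dots<j_h$ be the indices with $\alpha_j>\beta_j$, if there are any. Since
$\alpha_{j_{t+1}}\le\beta_{j_t}$, the first sum telescopes to at most
$\alpha_{j_1}\le c_1$.

Call $i$ \emph{split} if $\alpha_i$ and $\beta_i$ are both positive. Only split
indices contribute to the second sum. For each of them, choose a point $x_i\in L$
in the convex hull of $C_i$. Fix a direction vector $e$ of $L$, and call a split
index \emph{rightward} if $f_i'(e)\ge0$. We claim that
\begin{equation}\label{eq:gap}
\min\{\alpha_i,\beta_i\}\le c_i-c_j\qquad\text{whenever $i<j$ are both rightward.}
\end{equation}
By convexity and~\eqref{eq:three}, we have $f_i(x_j)\le0<f_i(x_i)$ and
$f_j(x_j)>0$. So $f_i$ is not constant on $L$. It follows that $f_i'(e)>0$ and that
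$f_i$ vanishes at a point $y=x_j+\lambda_0e$ with $\lambda_0\ge0$. At this point
$f_j(y)\ge f_j(x_j)>0$. Let $u$ be a direction vector of the boundary of $H_i$ that
points into $H$. Then
\[
H_i\cap H=\{y+\lambda e+\tau u:\lambda>0,\ \tau>0\},\qquad
H_i\setminus H=\{y+\lambda e+\tau u:\lambda>0,\ \tau\le0\}.
\]
If $f_j'(u)\ge0$, then $f_j$ is positive on the first set. Otherwise it is positive
on the second. Hence $H_j$ contains $C_i\cap H$ or $C_i\setminus H$, and the middle
inequality of~\eqref{eq:three} proves~\eqref{eq:gap}.

Apply~\eqref{eq:gap} to consecutive rightward indices, and use
$\min\{\alpha_j,\beta_j\}\le c_j/2$ for the last one. This shows that the rightward
indices contribute less than $c_1$ to the second sum. Replacing $e$ by $-e$ gives
the same bound for the other split indices. Altogether $m^*<3c_1$.
\end{proof}

The proof charges one copy of $c(\D)$ to each direction of $L$ and a third to the
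first sum. All three charges can be nearly exhausted at once, even when more
parties may negotiate.

\begin{proposition}\label{prop:tight}
For all $\ell\ge2$ and $N\ge1$ there are a finite set $X\subseteq\R^2$ and an
$\ell$-terminal structure $\D$ with $c(\D)=N+2\ell-1$ and $m^*\ge3N+\ell$. It has
$N^2+2N\ell+2N+2\ell-1$ agents.
\end{proposition}

\begin{proof}
Let $B=(N+1)^2$. Define points and open half-planes by
\begin{align*}
a_0&=(B+1,B),& b_0&=(B+1,-1),& H_0&=\{(x,y):x>B\},\\
a_j&=((j+1)^2,1),& b_j&=(1-j^2,-j),& H_j&=\{(x,y):x>j^2+2jy\}
\qquad(1\le j\le N).
\end{align*}
For $i,j\ge1$, the condition $a_j\in H_i$ reads $(j+1)^2>(i+1)^2-1$, and
$b_j\in H_i$ reads $(i-j)^2<1$. Also $b_0\in H_i$ and $a_0\notin H_i$. So, among
our points, $H_i$ contains exactly $b_0$, $b_i$ and $a_i,\dots,a_N$, while $H_0$
contains exactly $a_0$ and $b_0$.

Translate all these objects by $(M,0)$, keeping their names. For $j\ge1$, let
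$\bar a_j,\bar b_j,\bar H_j$ be the mirror images of $a_j,b_j,H_j$ in the vertical
axis. Put $r=(0,-1)$ and $H=\{(x,y):y>0\}$. If $M$ is large, the closures of
$H_0,\dots,H_N$ contain neither $r$ nor any mirrored point, and the closures of
$\bar H_1,\dots,\bar H_N$ contain neither $r$ nor any unmirrored point. An open
half-plane whose closure avoids $r$ is exactly the set of points that approve the
reflection of $r$ in its boundary. Let $X$ consist of $r$ and the proposals $p_j$,
$\bar p_j$ and $p^*$ obtained in this way from $H_j$, $\bar H_j$ and $H$.

For $1\le j\le N$, coalition $C_j$ has one agent at $a_j$ and $\ell+j-1$ agents at
$b_j$, and supports $p_j$. Coalition $\bar C_j$ is its mirror image. Coalition
$C_0$ has $N+\ell$ agents at $a_0$ and $\ell-1$ at $b_0$, and supports $p_0$. Then
$C_0$ is the largest coalition, and the number of agents is as stated. The
approvers of $p^*$ are the $3N+\ell$ agents at the points $a_j$ and $\bar a_j$.

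It remains to check~\eqref{eq:term} for each proposal.
\begin{itemize}
\item Every coalition other than $C_0$ has more than $\ell$ members and exactly one
approver of $p^*$. So $S$ contains at most $\ell$ approvers of $p^*$ if
$C_0\notin S$, and at most $(N+\ell)+(\ell-1)=|C_0|$ if $C_0\in S$.
\item Only members of $C_0$ approve $p_0$.
\item Let $i\ge1$. The approvers of $p_i$ lie in $C_i,\dots,C_N$ and $C_0$. For
$j\ge i$, the coalitions $C_i,\dots,C_j$ contain $(\ell+i)+(j-i)=|C_j|$ of them,
which settles the case $C_0\notin S$. Their total number is
$(\ell+N)+(\ell-1)=|C_0|$, which settles the case $C_0\in S$.
\item The argument for $\bar p_i$ is the same, except that $C_0$ contains no
approver.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:plane}
For every $\ell\ge2$, the infimum of $\Gamma_X(\ell)$ over all proposal sets
$X\subseteq\R^2$ is $1/3$. The infimum over finite sets is the same.
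\end{theorem}

\begin{proof}
An $\ell$-terminal structure is $2$-terminal, so Proposition~\ref{prop:third} gives
$\Gamma_X(\ell)\ge1/3$. For the converse, let $N\to\infty$ in
Proposition~\ref{prop:tight}.
\end{proof}

The same example shows that exact success can be much harder to secure on irregular
sets than on lattices.

\begin{corollary}\label{cor:sqrt}
For every $d\ge2$, the maximum of $\ell^*_X(n)$ over $X\subseteq\R^d$ is
$\Theta(\sqrt n)$.
\end{corollary}

\begin{proof}
With $N=\ell$, Proposition~\ref{prop:tight} gives an unsuccessful $\ell$-terminal
structure with $3\ell^2+4\ell-1$ agents, and it can be placed in any plane of
$\R^d$. Conversely, consider any unsuccessful $\ell$-terminal structure.
By~\eqref{eq:term}, the approvers of a most-approved proposal are spread over more
than $\ell$ coalitions. For $j\le\ell$, the $j$ smallest of these coalitions
contain at least $j$ approvers, so the $j$-th smallest has at least $j$ members.
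Hence there are at least $\ell(\ell+1)/2$ agents.
\end{proof}

\begin{remark}\label{rem:r3}
For arbitrary subsets of $\R^3$, no fixed $\ell$ gives a uniform positive
guarantee. This is a routine extension of the counterexample of \citet{EGST}, and
it can also be read off Lemma~\ref{lem:pairs}. Let $X=\{0,p^*,p_1,\dots,p_k\}$, and
let the $i$-th coalition consist of one agent at $a_i$ and $\ell-1$ agents at
$b_i$. Each $p_i$ is approved within a single coalition, and $p^*$ has one approver
in each. So the structure is $\ell$-terminal, with $c(\D)=\ell$ and $m^*\ge k$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

The success of two-way compromises in Euclidean space depends on the agents' ability
to state proposals with unlimited precision. On a lattice of dimension at least
three, it does not survive even in approximate form. Three parties recover a
constant fraction of the maximum approval, and about $\log_2n$ parties are needed
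to recover all of it. In the plane, geometry alone secures one third.

Several questions remain. We have not determined $\Gamma_{\Z^2}(2)$, which lies
between $1/3$ and $3/4$. We also do not know whether the error term in
Theorem~\ref{thm:rate}(c) can be replaced by an additive constant.

Our lattice examples place agents at very different distances from the status quo,
and we have not tried to keep their coordinates small. In view of
Remark~\ref{rem:fine}, it would be useful to know how fine the proposal grid must
be when the agents' coordinates are integers of bounded size. Finally, our negative
results exhibit bad runs of the deliberation process. Whether such runs are likely
when compromises are chosen at random is a separate question.

\end{document}
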